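# Maximal monotone operators on ℝⁿ, convex control of rotation and almost separable representations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximal monotone operator has a separable convex representation only if it is a subdifferential. We prove that in $\mathbb R^n$ the obstruction can be made arbitrarily small by adding a subdifferential. For every maximal monotone $T$ we construct a convex function $f$, whose domain is the relative interior of the domain of $T$. On this set the increments of $T$ are increments of the $\varepsilon$-subdifferential of $f$, with $\varepsilon$ the symmetrized Bregman distance. It follows that, for every $t>0$, the operator $T+t\partial f$ satisfies the cyclic monotonicity inequalities of all orders up to a relative error $2/t$. When centered at any point of its graph, it has an almost separable representation. If the range of $T$ lies in a convex body $K$, the subgradients of $f$ can be taken in $CnK$, with $C$ absolute, and the order $n$ is optimal. The error cannot be removed: there is a maximal monotone $T$ on $\mathbb R^2$, with bounded range, such that $T+\partial f$ is not 3-cyclically monotone for any finite convex $f$.

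**keywords:** maximal monotone operators, convex representations, $\varepsilon$-subdifferential, cyclic monotonicity, relative Lipschitz continuity.

**Mathematics Subject Classification (2020):** 47H05, 26B25, 49J52, 35J96.

## 1 Introduction and Motivation

Each maximal monotone operator $T$ is described by a family $\mathcal H(T)$ of convex functions of two variables, found by Fitzpatrick [11] and by Burachik and Svaiter [8]. The model is the function $f(x)+f^*(v)$, which represents $\partial f$ and corresponds to the $\varepsilon$-subdifferential. By [8, Theorem 6.1], only subdifferentials have a separable representation. By Rockafellar's theorem [15], they are also the only maximal monotone operators that are cyclically monotone.

What a general operator has in addition is rotation. Even in $\mathbb R^2$ its curl may be unbounded and may oscillate at all scales. We ask whether a single convex function of $x$ can control this rotation at all points and scales. We show that in finite dimensions it can.

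To explain the form of the answer, let $p\in\partial f(x)$ and $q\in\partial f(y)$. The subgradient $q$ can be transported to $x$:

$$q\in\partial_\varepsilon f(x)\quad\text{for}\quad \varepsilon=f(x)-f(y)-\langle q,x-y\rangle, \tag{1}$$

and hence also for the larger number $\varepsilon=\langle q-p,y-x\rangle$. Nothing similar holds for the enlargements of a general operator. For a skew linear map, all the enlargements considered in [8] reduce to the map itself.

Let $T$ be any maximal monotone operator on $\mathbb R^n$, and let $\Omega$ be the relative interior of its domain. Our first main result, Theorem 6.3, gives a convex function $f$ with domain $\Omega$ such that

$$p+(w-v)\in\partial_\varepsilon f(x),\qquad \varepsilon=\langle q-p,y-x\rangle, \tag{2}$$

for all $x,y\in\Omega$, $v\in T(x)$ and $w\in T(y)$. Here $p\in\partial f(x)$ and $q\in\partial f(y)$ are subgradients assigned to $(x,v)$ and $(y,w)$. Written out, (2) says that

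$$\langle w-v,z-x\rangle\le f(z)-f(x)-\langle p,z-x\rangle+\langle q-p,y-x\rangle\qquad\forall z\in\mathbb R^n. \tag{3}$$

It is essential that $z$ is free. The case $z=y$ does not see rotation, since a skew linear map satisfies it with $f=0$.

The second main result, Theorem 6.4, concerns $T+t\partial f$ for $t>0$. Every cycle $(x_i,v_i)$ in its graph, of any length, satisfies

$$\sum_i\langle v_i,x_{i+1}-x_i\rangle\le\frac2t\sum_i\langle v_i-v_0,x_i-x_0\rangle, \tag{4}$$

where $(x_0,v_0)$ is an arbitrary point of that graph. If this point is moved to the origin, the operator has a representation $h$ with

$$\frac{\varphi(x)+\varphi^*(v)}{\lambda}\le h(x,v)\le\frac{\varphi(\lambda x)+\varphi^*(\lambda v)}{\lambda},\qquad\lambda=1+\frac2t, \tag{5}$$

for a convex function $\varphi$. So the rigidity in [8, Theorem 6.1] belongs to the exact case $\lambda=1$. For any $\lambda>1$, the operators satisfying (5) account for all maximal monotone operators on $\mathbb R^n$, up to subdifferentials and away from the relative boundary of the domain.

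We also prove that these results cannot be made exact. Already for operators on $\mathbb R^2$ with bounded range, the right-hand side of (4) cannot be replaced by $0$, even for cycles of length three. Nor can the $\varepsilon$ of (2) be replaced by that of (1).

Let us compare this with earlier work. Asplund [4] extracts a subdifferential from a monotone operator and leaves an irreducible remainder; see Borwein and Wiersma [6]. That decomposition does not estimate the remainder by a convex function. Svaiter [18] proved that $\mathcal H(T)$ always contains a self-conjugate function, which recovers one feature of $f(x)+f^*(v)$. Separability is the other feature singled out in [8]. Armeniakos and Daniilidis [3] showed that a 3-cyclically monotone operator with only one representation is a subdifferential.

Inequalities close to (3) are used as hypotheses in optimization. Examples are relative smoothness [5, 14], area convexity [17] and, closest to ours, the relative Lipschitzness of Cohen, Sidford and Tian [9]. Their condition is (2) with the $\varepsilon$ of (1). For Lipschitz operators a quadratic $f$ suffices. We know of no earlier existence theorem of this kind for arbitrary monotone operators. Our $f$ depends on $T$ and is not computed by an algorithm, so we make no claim about complexity.

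The construction combines a volume count with Perron's method in the form given by Ishii [13]. The volume count is in the spirit of the Alexandrov–Bakelman–Pucci estimate and of the study of Jacobians of monotone maps in [1]. The passage from a supersolution to its convex envelope is related to [2].

Section 2 collects notation and known facts. Section 3 shows that (4) and (5) are equivalent. Section 4 contains the volume argument, and Section 5 uses it to bound the whole derivative of $T$ by a Hessian. The main theorems are proved in Section 6, and their sharpness in Section 7.

## 2 Basic definitions and Preliminary Results

We write $G(T)$, $D(T)$ and $R(T)$ for the graph, domain and range of $T:\mathbb R^n\rightrightarrows\mathbb R^n$. The symbol $|\cdot|$ denotes both the Euclidean norm and Lebesgue measure. A *convex body* is a compact convex set with nonempty interior, and $N_K$ is the normal cone operator of $K$. For a convex function $f$,

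$$\partial_\varepsilon f(x):=\{u\mid f(z)\ge f(x)+\langle u,z-x\rangle-\varepsilon\ \ \forall z\}.$$

An operator is *$k$-cyclically monotone* if $\sum_{i=1}^k\langle v_i,x_{i+1}-x_i\rangle\le0$ for all points $(x_i,v_i)$ of its graph, where $x_{k+1}=x_1$. For $\gamma>0$, a map $A$ is *$\gamma$-cocoercive* if

$$\langle A(x)-A(y),x-y\rangle\ge\gamma|A(x)-A(y)|^2\qquad\forall x,y.$$

We use the following standard facts, in which $T$ is maximal monotone. See [16, Chapter 12], [1] and [7] for the first three, and [10, Chapter 6] for the last.

- The set $\operatorname{ri}D(T)$ is nonempty, convex and dense in $D(T)$. The graph of $T$ is closed and its values are convex. On $\operatorname{int}D(T)$ the operator is locally bounded and almost everywhere single-valued. If $R(T)$ is bounded, then $D(T)=\mathbb R^n$.
- A sum of two maximal monotone operators is maximal monotone if the relative interiors of their domains meet.
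- The Yosida approximation $(T^{-1}+\gamma I)^{-1}$ is $\gamma$-cocoercive and takes values in $R(T)$. As $\gamma\downarrow0$, it converges at each $x\in D(T)$ to an element of $T(x)$.
- (Alexandrov) A finite convex function $f$ has at almost every $x$ a second-order Taylor expansion, with a positive semidefinite matrix $H(x)$. Moreover $\partial_a^2f\ge\langle Ha,a\rangle$ as distributions, for each $a\in\mathbb R^n$.

If $K$ is a convex body whose interior meets $R(T)$, the *truncation*

$$T_K:=(T^{-1}+N_K)^{-1}$$

is therefore maximal monotone. Its range lies in $K$, and its graph contains $G(T)\cap(\mathbb R^n\times K)$.

The family $\mathcal H(T)$ consists of the lower semicontinuous (l.s.c.) convex functions $h$ such that $h(x,v)\ge\langle x,v\rangle$ everywhere, with equality on $G(T)$. Put $\mathcal Jh(x,v):=h^*(v,x)$. This is an order-reversing involution on proper l.s.c. convex functions.

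**Theorem 2.1 ([8, Sections 4 and 5])** *Let $T$ be maximal monotone. Let $\sigma_T$ be the largest l.s.c. convex function that is at most $\langle x,v\rangle$ on $G(T)$, and let $F_T:=\mathcal J\sigma_T$. An l.s.c. convex function $h$ belongs to $\mathcal H(T)$ if and only if $F_T\le h\le\sigma_T$.*

## 3 Almost separable representations

In this section $S$ is maximal monotone and $\lambda\ge1$.

**Definition 3.1** *The operator $S$ is $\lambda$-separable at $(x_0,v_0)\in G(S)$ if there is a proper l.s.c. convex function $\varphi$ such that*

$$\varphi(x-x_0)+\varphi^*(v-v_0)\le\lambda\langle x-x_0,v-v_0\rangle\qquad\forall(x,v)\in G(S). \tag{6}$$

For $\lambda=1$ this means that $S$ is a subdifferential. The rotation of the plane by an angle $\theta\in[0,\pi/2)$ is $(1/\cos\theta)$-separable, with $\varphi=|\cdot|^2/2$. By the next result, the rotation by $\pi/2$ is not $\lambda$-separable for any $\lambda$. After a translation of the graph, we may take $(x_0,v_0)=(0,0)$.

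**Proposition 3.2** *Suppose that $(0,0)\in G(S)$. The following are equivalent.*

1. *$S$ is $\lambda$-separable at $(0,0)$.*
2. *Every cycle in $G(S)$ satisfies $\sum_i\langle v_i,x_{i+1}-x_i\rangle\le(\lambda-1)\sum_i\langle v_i,x_i\rangle$.*
3. *There are $h\in\mathcal H(S)$ and a proper l.s.c. convex $\varphi$ such that $s(x,v):=\varphi(x)+\varphi^*(v)$ satisfies*
$$\lambda^{-1}s(x,v)\le h(x,v)\le\lambda^{-1}s(\lambda x,\lambda v)\qquad\forall x,v.$$

*Proof.* Item 1 implies item 2 by summing the inequalities $\langle v_i,x_{i+1}\rangle\le\varphi(x_{i+1})+\varphi^*(v_i)$.

For the converse we adapt the construction of [15]. Define

$$\varphi(x):=\sup\sum_{i=0}^m\big(\langle v_i,x_{i+1}\rangle-\lambda\langle v_i,x_i\rangle\big),$$

the supremum being over all finite chains in $G(S)$ with $(x_0,v_0)=(0,0)$, where $x_{m+1}:=x$. This function is l.s.c., convex and nonnegative, and item 2 gives $\varphi(0)=0$. Appending a point $(x,v)\in G(S)$ to a chain shows that

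$$\varphi(y)\ge\varphi(x)+\langle v,y\rangle-\lambda\langle v,x\rangle\qquad\forall y.$$

Hence $\varphi(x)$ is finite and (6) holds.

Item 3 implies item 1 because $h(x,v)=\langle x,v\rangle$ on $G(S)$.

Finally, assume item 1. Then $s/\lambda\le\sigma_S$. Since $\mathcal Js=s$, applying $\mathcal J$ gives $F_S\le\lambda^{-1}s(\lambda\,\cdot)$. Also $s(0,0)\le0$, so $0\in\partial\varphi(0)$ and the origin minimizes $s$. Thus $s\le s(\lambda\,\cdot)$. The function $h:=\max\{F_S,s/\lambda\}$ satisfies both bounds in item 3, and it belongs to $\mathcal H(S)$ by Theorem 2.1. $\square$

This property has a meaning in terms of the transportation formula of [8, Definition 2.3]. Take points $(x_i,v_i)\in G(S)$ and weights $\alpha_i\ge0$ of sum one, with barycenter $(\bar x,\bar v)$. That formula assigns to the barycenter the error

$$\bar\varepsilon:=\sum_i\alpha_i\langle x_i-\bar x,v_i-\bar v\rangle .$$

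The next result says that no other way of pairing the $v_i$ with the $x_j$ gives a much larger number. In the language of optimal transport, the plan carried by $G(S)$ is almost optimal.

**Corollary 3.3** *Suppose that $S$ is $\lambda$-separable at every point of its graph. If $(\mu_{ij})$ is a nonnegative matrix whose row and column sums are the $\alpha_i$, then*

$$\sum_{i,j}\mu_{ij}\langle v_i-\bar v,x_j-\bar x\rangle\le(2\lambda-1)\,\bar\varepsilon .$$

*Proof.* For each $m$, (6) and the Fenchel–Young inequality give

$$\sum_{i,j}\mu_{ij}\langle v_i-v_m,x_j-x_m\rangle\le\lambda\sum_i\alpha_i\langle v_i-v_m,x_i-x_m\rangle .$$

Average with the weights $\alpha_m$. The left-hand side becomes the sum in the statement plus $\bar\varepsilon$. The right-hand side becomes $2\lambda\bar\varepsilon$. $\square$

## 4 A volume inequality for cocoercive maps

Throughout this section $K$ is a convex body, $L$ is a compact set, and $A:\mathbb R^n\to L$ is $\gamma$-cocoercive and of class $C^1$. We fix $\mu>0$ and put

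$$c:=|K+L|/|K|.$$

Call $u:K\to\mathbb R$ *piecewise quadratic* if it is continuous and there is a finite family of polynomials of degree at most two such that, at each point, $u$ agrees with one of them. Two distinct polynomials agree only on a closed null set. So $u$ is locally a polynomial on an open subset of $K$ of full measure.

**Definition 4.1** *Let $\mathcal U$ be the family of piecewise quadratic functions $u$ on $K$ such that $u+\frac\gamma4|\cdot|^2$ is convex and*

$$\det\big(I+DA(\nabla u)\,D^2u\big)\ge e^{\mu u}\quad\text{a.e. in }K. \tag{7}$$

*Let $U:=\sup_{u\in\mathcal U}u$.*

The family $\mathcal U$ contains $0$. It is closed under the maximum of two functions, because near almost every point the maximum coincides with one of them. Hence $U:K\to[0,+\infty]$ is l.s.c., and a finite covering argument gives the following property.

**(P)** If $g$ is continuous on a compact set $Z\subseteq K$ and $U>g$ on $Z$, then some $u\in\mathcal U$ satisfies $u>g$ on $Z$.

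**Lemma 4.2** $\min_KU\le\mu^{-1}\log c$.

*Proof.* Take $u\in\mathcal U$, and let $O\subseteq K$ be an open set of full measure on which $u$ is locally a polynomial. Consider the $C^1$ map

$$\Phi:O\to K+L,\qquad\Phi(p):=p+A(\nabla u(p)).$$

Suppose that $\Phi(p)=\Phi(p')$, and write $x=\nabla u(p)$, $x'=\nabla u(p')$. Then $p-p'=A(x')-A(x)$. The convexity of $u+\frac\gamma4|\cdot|^2$ and the cocoercivity of $A$ give

$$-\frac\gamma2|p-p'|^2\le\langle p-p',x-x'\rangle\le-\gamma|p-p'|^2 .$$

So $\Phi$ is injective. By (7) and the change of variables formula,

$$\int_Ke^{\mu u}\le\int_O|\det D\Phi|\le|K+L|.$$

Thus no $u\in\mathcal U$ exceeds $\mu^{-1}\log c$ everywhere on $K$. Now use (P) with $Z=K$. $\square$

The next lemma holds at boundary points of $K$ as well as at interior points.

**Lemma 4.3** *Let $p_0\in K$, and let $\psi$ be a convex polynomial of degree at most two. Suppose that $U(p_0)=\psi(p_0)$ and that $U\ge\psi$ on a neighborhood of $p_0$ in $K$. Then*

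$$\det\big(I+DA(\nabla\psi(p_0))\,D^2\psi\big)\le e^{\mu U(p_0)} .$$

*Proof.* Suppose that the opposite strict inequality holds. Let $B$ be the closed ball with center $p_0$ and radius $r$, and put

$$\psi_1(p):=\psi(p)+\eta\big(r^2/2-|p-p_0|^2\big).$$

Choose first $\eta\in(0,\gamma/4]$ and then $r>0$ so small that $\psi_1$ satisfies the inequality in (7) throughout $B$, and that $U\ge\psi$ on $K\cap B$.

On $K\cap\partial B$ we have $U\ge\psi>\psi_1$. By (P), there is $u\in\mathcal U$ with $u>\psi_1$ on this set. Define $\tilde u:=\max\{u,\psi_1\}$ on $K\cap B$ and $\tilde u:=u$ on $K\setminus B$.

The function $\tilde u$ coincides with $u$ near $K\cap\partial B$. So it is piecewise quadratic and satisfies (7). Moreover, $\tilde u+\frac\gamma4|\cdot|^2$ is locally convex on $K$, and hence convex. Therefore $\tilde u\in\mathcal U$. But $\tilde u(p_0)\ge\psi_1(p_0)>U(p_0)$, a contradiction. $\square$

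**Proposition 4.4** *The function*

$$f(x):=\max_{p\in K}\{\langle p,x\rangle-U(p)\}$$

*is finite and convex, and $R(\partial f)\subseteq K$. Suppose that $f$ has a second-order expansion at $x$ with matrix $H$. Then, for every $\eta>0$, the matrix $H_\eta:=H+\eta I$ satisfies*

$$\det\big(I+DA(x)H_\eta^{-1}\big)\le c\,e^{\mu|x|\operatorname{diam}K}. \tag{8}$$

*Proof.* The first assertions hold because $U$ is l.s.c., nonnegative and somewhere finite on the compact convex set $K$.

Let $p_0$ attain the maximum at $x$. Then $p_0=\nabla f(x)$. Comparing $p_0$ with a minimizer of $U$ and using Lemma 4.2, we get

$$U(p_0)\le\mu^{-1}\log c+|x|\operatorname{diam}K .$$

For small $\xi$ we have $f(x+\xi)\le f(x)+\langle p_0,\xi\rangle+\frac12\langle H_\eta\xi,\xi\rangle$. Insert this in $U(p)\ge\langle p,x+\xi\rangle-f(x+\xi)$, with $\xi=H_\eta^{-1}(p-p_0)$. For $p\in K$ near $p_0$, we obtain

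$$U(p)\ge U(p_0)+\langle x,p-p_0\rangle+\tfrac12\langle H_\eta^{-1}(p-p_0),p-p_0\rangle .$$

Lemma 4.3, applied to the polynomial on the right, gives (8). $\square$

## 5 Convex functions that control an operator

On the interior of its domain, we regard a maximal monotone operator as a locally bounded function defined almost everywhere.

**Definition 5.1** *A convex function $f$ controls $T$ on an open set $O\subseteq D(T)$ if $f$ is finite on $O$ and, as distributions on $O$,*

$$2\,\partial_a\langle T,b\rangle\le\partial_a^2f+\partial_b^2f\qquad\forall a,b\in\mathbb R^n. \tag{9}$$

For smooth $T$ and $f$, replacing $(a,b)$ by $(ra,\pm b/r)$ shows that (9) is equivalent to

$$\langle DT\,a,b\rangle^2\le\langle D^2f\,a,a\rangle\,\langle D^2f\,b,b\rangle .$$

So the whole derivative of $T$, including its skew part, has norm at most one in the metric $D^2f$. Condition (9) is local. It is preserved when a finite convex function is added to $f$.

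**Theorem 5.2** *Let $T$ be maximal monotone, with range in a convex body $K\subseteq\mathbb R^n$. Then $T$ is controlled on $\mathbb R^n$ by a convex function $f$ with $R(\partial f)\subseteq3nK$.*

*Proof.* Convolution with a probability density preserves cocoercivity, by Jensen's inequality. Mollifying Yosida approximations, we obtain smooth cocoercive maps $A_k:\mathbb R^n\to K$ that converge to $T$ almost everywhere.

Apply Proposition 4.4 to $A=A_k/n$ and $L=K/n$. Here $c=(1+1/n)^n<e$. Choose $\mu$ so small that the right-hand side of (8) is at most $e$ for $|x|\le k$. Let $f_k$ be the resulting convex function.

Let $x$, with $|x|<k$, be a point where $f_k$ has a second-order expansion with matrix $H$. Put

$$M:=H_\eta^{-1/2}\,DA(x)\,H_\eta^{-1/2}.$$

Since $A$ is monotone, $\langle Ma,a\rangle\ge0$ for all $a$. Hence $\det(I+M)>0$ and

$$|(I+M)a|^2\ge|a|^2+|Ma|^2. \tag{10}$$

All singular values of $I+M$ are thus at least $1$. By (8), their product is at most $e$. Therefore $\|I+M\|\le e$, and (10) gives $\|M\|\le\sqrt{e^2-1}<3$. Letting $\eta\downarrow0$, we find

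$$2\langle DA_k(x)a,b\rangle\le3n\big(\langle Ha,a\rangle+\langle Hb,b\rangle\big).$$

By Alexandrov's theorem, $3nf_k$ controls $A_k$ on $\{|x|<k\}$.

The functions $3n(f_k-f_k(0))$ have their subgradients in $3nK$. A subsequence converges locally uniformly to a convex function $f$ with the same property. Since $A_k\to T$ in $L^1_{\rm loc}$, inequality (9) passes to the limit. $\square$

To remove the bound on the range, we use a gluing argument that goes back to Hartman [12].

**Corollary 5.3** *Let $T$ be maximal monotone, with $\Omega:=\operatorname{int}D(T)\neq\emptyset$. Then $T$ is controlled on $\Omega$ by an l.s.c. convex function whose domain is $\Omega$.*

*Proof.* Write $\Omega$ as a union of convex bodies $C_j$, $j\ge0$, with $C_j\subseteq\operatorname{int}C_{j+1}$. For a large ball $K$, the truncation $T_K$ agrees with $T$ almost everywhere on $C_{j+2}$. By Theorem 5.2, some Lipschitz convex $f_j:\mathbb R^n\to\mathbb R$ controls $T$ on $\operatorname{int}C_{j+2}$.

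For $j\ge1$, choose $\eta_j>0$ such that $\operatorname{dist}(\cdot,C_{j-1})\ge2\eta_j$ outside $C_j$. For $c_j$ large enough, the convex function

$$f_j+c_j\big(\operatorname{dist}(\cdot,C_{j-1})-\eta_j\big)$$

is negative on $C_{j-1}$ and at least $1$ outside $C_j$. Let $g_j$ be its positive part. Then $g_j$ is convex, vanishes on $C_{j-1}$, and controls $T$ on $\operatorname{int}C_{j+2}\setminus C_j$.

Put $f:=f_0+\sum_{j\ge1}g_j$. This function is l.s.c. and convex. The sum is locally finite on $\Omega$ and infinite outside $\Omega$. The open sets $\operatorname{int}C_2$ and $\operatorname{int}C_{j+2}\setminus C_j$, $j\ge1$, cover $\Omega$. Hence $f$ controls $T$ on $\Omega$. $\square$

## 6 The increments of $T$ and the $\varepsilon$-subdifferential

We now turn (9) into an inequality between distant points. Integration along the segment $[x,y]$ does not suffice, because (3) contains no information on the Hessian of $f$ transversally to that segment. Instead we average over the inside of a triangle, and use monotonicity to reach its vertex.

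**Lemma 6.1** *There is an absolute constant $\kappa$ with the following property. Let $A$ be a smooth monotone map on an open convex set, controlled there by a smooth convex function $f$. Then, for all $x,y,z$ in that set,*

$$\langle A(y)-A(x),z-x\rangle\le\kappa\big[f(z)-f(x)-\langle\nabla f(x),z-x\rangle+\langle\nabla f(y)-\nabla f(x),y-x\rangle\big].$$

*Proof.* We may assume that $x=0$, $A(0)=0$, $f(0)=0$ and $\nabla f(0)=0$. Let $m:=f(z)+\langle\nabla f(y),y\rangle$ be the quantity in brackets. Monotonicity and (9) with $a=b$ give, for every $\xi$ in the set,

$$0\le\langle A(\xi),\xi\rangle\le\langle\nabla f(\xi),\xi\rangle. \tag{11}$$

For $(s,t)\in[\frac18,\frac14]^2$ put

$$\xi:=sy+tz,\qquad F(s,t):=f(\xi),\qquad P(s,t):=\langle A(\xi),\xi\rangle .$$

We have $0\le f\le m$ on the convex hull of $0,y,z$, which contains $\xi$ and $2\xi$. Since $\langle\nabla f(\xi),\xi\rangle\le f(2\xi)-f(\xi)$, both $F$ and $P$ take values in $[0,m]$. By (9) with $(a,b)=(z,-\xi)$,

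$$\langle A(\xi),z\rangle=P_t-\langle DA(\xi)z,\xi\rangle\le P_t+\tfrac12\big(F_{tt}+s^2F_{ss}+2stF_{st}+t^2F_{tt}\big).$$

Fix once and for all a smooth probability density $\theta$ with compact support in $(\frac18,\frac14)^2$. Multiplying by $\theta$ and integrating by parts, we obtain

$$\iint\langle A(\xi),z\rangle\,\theta\,ds\,dt\le\kappa_0m, \tag{12}$$

where $\kappa_0$ depends only on $\theta$.

Next, observe that $s(y-\xi)=s(1-s)y-stz=(1-s)\xi-tz$. Monotonicity between $y$ and $\xi$ therefore gives

$$s(1-s)\langle A(y),y\rangle-st\langle A(y),z\rangle\ge(1-s)P-t\langle A(\xi),z\rangle .$$

Here $P\ge0$, $s/t\le2$, and $0\le\langle A(y),y\rangle\le m$ by (11). Hence

$$s\langle A(y),z\rangle\le2m+\langle A(\xi),z\rangle .$$

Integrating against $\theta$ and using (12), we get the claim with $\kappa=8(2+\kappa_0)$. $\square$

At points where $T$ is multivalued, its values must be paired with suitable subgradients. Let $T$ be maximal monotone, and let $f$ be a proper l.s.c. convex function, finite on $\Omega=\operatorname{int}D(T)\ne\emptyset$. Let $\Omega_0\subseteq\Omega$ be the set of full measure on which $T$ and $\partial f$ are both single-valued. For $x\in\Omega$ define

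$$\Gamma(x):=\operatorname{conv}\big\{\lim_k\,(T(x_k),\nabla f(x_k))\ \big|\ x_k\in\Omega_0,\ x_k\to x\big\},$$

where all sequences for which the limit exists are allowed. This is a nonempty compact convex subset of $T(x)\times\partial f(x)$.

**Lemma 6.2** *For $x\in\Omega$ and $t\ge0$,*

$$T(x)+t\partial f(x)=\{v+tp\mid(v,p)\in\Gamma(x)\}.$$

*Proof.* The set on the right is compact, convex and contained in the set on the left. Let $b\in T(x)+t\partial f(x)$, and let $d$ be a unit vector. Choose $x_k\in\Omega_0\setminus\{x\}$ with $x_k\to x$ and $(x_k-x)/|x_k-x|\to d$. Along a subsequence, $(T(x_k),\nabla f(x_k))$ converges to some $(v,p)\in\Gamma(x)$. The monotonicity of $T+t\partial f$ gives $\langle v+tp,d\rangle\ge\langle b,d\rangle$. So $b$ cannot be strictly separated from the set on the right. $\square$

**Theorem 6.3** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, and let $\Omega:=\operatorname{ri}D(T)$. There are an l.s.c. convex function $f$ with domain $\Omega$, and subgradients $p(x,v)\in\partial f(x)$ for $x\in\Omega$ and $v\in T(x)$, with the following property. If $x,y\in\Omega$, $v\in T(x)$, $w\in T(y)$, $p=p(x,v)$ and $q=p(y,w)$, then*

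$$p+w-v\in\partial_\varepsilon f(x),\qquad\varepsilon=\langle q-p,y-x\rangle .$$

*If $R(T)$ lies in a convex body $K$, then $\Omega=\mathbb R^n$, and $f$ can be chosen with $R(\partial f)\subseteq CnK$, where $C$ is an absolute constant.*

*Proof.* We first reduce to the case where $\Omega$ is open. After a translation, the affine hull of $D(T)$ is a subspace $Y$. By maximality, $T(x)=T(x)+Y^\perp$, and projecting the values of $T$ onto $Y$ gives a maximal monotone operator on $Y$. A function found for this operator may be extended by $+\infty$ outside $Y$. Inequality (3) then involves only the components of $v,w,p,q$ in $Y$.

So let $\Omega$ be open. Let $f$ be $\kappa$ times the function of Corollary 5.3, or of Theorem 5.2 when $R(T)\subseteq K$. This gives $C=3\kappa$. We claim that

$$\text{(3) holds for all }x,y\in\Omega,\ (v,p)\in\Gamma(x),\ (w,q)\in\Gamma(y). \tag{13}$$

For $z\notin\Omega$ there is nothing to prove, so let $z\in\Omega$. Mollify $T$ and $f/\kappa$ with the same kernel. The resulting pair satisfies the assumptions of Lemma 6.1 on open convex sets that exhaust $\Omega$. The operators $T$ and $\partial f$ are locally bounded on $\Omega$ and have closed graphs, so they are continuous at the points of $\Omega_0$. Letting the kernel shrink, we obtain (3) for $x,y\in\Omega_0$.

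Inequality (3) passes to the limits in the definition of $\Gamma$, because $f$ is continuous on $\Omega$. It passes to convex combinations, because it is affine in $(v,p,w,q)$. This proves (13).

By Lemma 6.2 with $t=0$, for each $v\in T(x)$ we can choose $p(x,v)$ with $(v,p(x,v))\in\Gamma(x)$. $\square$

**Theorem 6.4** *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be maximal monotone, and let $f$ be the function constructed in Theorem 6.3. For every $t>0$, the operator $T+t\partial f$ is maximal monotone, has domain $\operatorname{ri}D(T)$, and is $(1+2/t)$-separable at every point of its graph. In particular, it satisfies (4), and it satisfies (5) after any point of its graph is moved to the origin.*

*Proof.* The domain of $\partial f$ is $\Omega=\operatorname{ri}D(T)$, so the sum is maximal monotone with domain $\Omega$. As before, we may assume that $\Omega$ is open.

Take two points $(x,b_0)$ and $(y,b)$ of the graph of $T+t\partial f$. By Lemma 6.2,

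$$b_0=v+tp,\qquad b=w+tq,\qquad (v,p)\in\Gamma(x),\quad(w,q)\in\Gamma(y).$$

We keep $(x,v,p)$ fixed, and define

$$g(\xi):=f(x+\xi)-f(x)-\langle p,\xi\rangle,\qquad\varphi:=(1+t)g .$$

Put $\varepsilon:=\langle q-p,y-x\rangle$. By (13), $g^*(w-v)\le\varepsilon$. Since $q-p\in\partial g(y-x)$, we have $g^*(q-p)=\varepsilon-g(y-x)$. This number is nonnegative, because $g(0)=0$. Therefore

$$\begin{aligned}\varphi(y-x)+\varphi^*(b-b_0)&\le(1+t)g(y-x)+g^*(w-v)+t\,g^*(q-p)\\&\le g(y-x)+(1+t)\varepsilon\ \le\ (2+t)\varepsilon .\end{aligned}$$

The monotonicity of $T$ gives $\langle y-x,b-b_0\rangle\ge t\varepsilon$. Hence (6) holds at $(x,b_0)$ with $\lambda=1+2/t$. The last assertions follow from Proposition 3.2. $\square$

In particular, Corollary 3.3 applies to $T+t\partial f$ with the factor $1+4/t$, whatever the number of points and their weights.

## 7 Sharpness of the results

Taking $z=y$ in (3), and using $f(y)-f(x)\le\langle q,y-x\rangle$, we get

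$$\langle w-v,y-x\rangle\le2\langle q-p,y-x\rangle. \tag{14}$$

This already forces the linear dependence on the dimension.

**Proposition 7.1** *Let $K$ be the unit ball of the $\ell_1$ norm in $\mathbb R^n$. There is a maximal monotone $T$ with range in $K$ such that, if $f$ has the property in Theorem 6.3 and $R(\partial f)\subseteq cK$ with $c\ge0$, then $c\ge n/4$.*

*Proof.* Consider $(0,0)$ and all the pairs

$$\big(s_1e_1+\dots+s_{k-1}e_{k-1}+\tfrac12s_ke_k,\ \ s_ke_k\big),\qquad1\le k\le n,\quad s_j=\pm1 .$$

For two pairs with $k<k'$, the monotonicity product is $1-s_ks_k'\ge0$. For $k=k'$ it is $(s_k-s_k')^2/2$, and with $(0,0)$ it is $1/2$. So this set is monotone. Let $T$ be the truncation to $K$ of a maximal monotone extension.

Let $x=s_1e_1+\dots+s_{k-1}e_{k-1}$, and let $p_\pm$ be the subgradients assigned to $(x\pm e_k/2,\pm e_k)$. By (14), $\langle p_+-p_-,e_k\rangle\ge1$. Convexity then gives

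$$\tfrac12\big(f(x+e_k)+f(x-e_k)\big)\ge f(x)+\tfrac14 .$$

Choosing the signs one at a time, we find $x\in\{-1,1\}^n$ with $f(x)-f(0)\ge n/4$. On the other hand, $f(x)-f(0)\le c\|x\|_\infty=c$. $\square$

We turn to the impossibility of exact statements. The idea is to iterate a triangle that rotates with a small speed $\delta$. It occupies an area of order $\delta^2$ in the range of $T$, but an exact inequality makes it cost an area of order $\delta$ in the range of $\partial f$.

Let $M\subseteq\mathbb R^2\times\mathbb R^2$ be monotone, with points $m=(x_m,v_m)$. For a map $p:M\to\mathbb R^2$ put

$$c_p(m_1,m_2,m_3):=\sum_{i=1}^3\langle p_{m_i},x_{m_i}-x_{m_{i+1}}\rangle,$$

with indices modulo 3. Define $c_v$ in the same way. Call a triple *rigid* if $\langle v_m-v_{m'},x_m-x_{m'}\rangle=0$ for any two of its points.

**Definition 7.2** *A map $p:M\to\mathbb R^2$ is a majorant of $M$ if*

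**(m1)** *$\langle v_m-v_{m'},x_m-x_{m'}\rangle\le\langle p_m-p_{m'},x_m-x_{m'}\rangle$ for all $m,m'\in M$;*

**(m2)** *there is a sign $\omega\in\{-1,1\}$ such that $c_p\ge\max\{0,\omega c_v\}$ on all rigid triples.*

*Let $\alpha(M)\in[0,+\infty]$ be the infimum, over all majorants, of the area of the closed convex hull of $p(M)$.*

The restriction of a majorant to a subset is a majorant. If $M$ is replaced by its image under $(x,v)\mapsto(a+sx,b+rv)$, with $r,s>0$, then $\alpha(M)$ is multiplied by $r^2$. Let $\mathcal M$ be the family of nonempty compact monotone subsets of $\mathbb R^2\times(-1,1)^2$.

**Lemma 7.3** $\sup_{M\in\mathcal M}\alpha(M)=+\infty$.

*Proof.* Suppose that the supremum is a finite number $4\Lambda$. Put $D:=8\Lambda+2$, and fix $\delta\in(0,1/8)$.

*Step 1: normalized majorants.* We claim that every $M\in\mathcal M$ has a majorant $p$ with values in a closed convex set $Z$ such that:

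- $|Z|\le4\Lambda+\delta^2$ and $\operatorname{diam}Z\le D$;
- $Z$ contains the disc of radius $1/4$ about $p_m$ whenever $|x_m|\le1$ and $|v_m|\le\delta$.

Choose $\rho\in(1/2,1)$ such that all the $v_m$ lie in $(-\rho,\rho)^2$. Add to $M$ the pairs $(R\theta,v)$ with $|\theta|=1$ and $v\in\rho\,\partial\|\cdot\|_1(\theta)$. Such a $v$ maximizes $\langle\cdot,\theta\rangle$ on $[-\rho,\rho]^2$, and $\langle v,\theta\rangle\ge1/2$. By compactness, the enlarged set is monotone for $R$ large, and so belongs to $\mathcal M$. We also require $R\ge8(D+2)$.

Take a majorant of the enlarged set such that the closed convex hull $Z$ of its values has area at most $4\Lambda+\delta^2$. Condition (m1) at $R\theta$ and $-R\theta$ shows that $Z$ has width at least $1$ in every direction. Hence $\operatorname{diam}Z\le2|Z|\le D$.

Let $p_\theta$ be the value of the majorant at an added pair over $R\theta$. If $|x_m|\le1$ and $|v_m|\le\delta$, then (m1) gives

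$$\langle p_\theta-p_m,\theta\rangle\ge\tfrac12-\delta-(D+2)/R\ge\tfrac14 .$$

Since $\theta$ is arbitrary, $Z$ contains the required disc.

*Step 2: a rotating triangle.* Let $a_1,a_2,a_3$ be the vertices, in counterclockwise order, of an equilateral triangle $Q$ inscribed in the unit circle. Put $d_i:=a_{i+1}-a_i$. Then $|d_i|=\sqrt3$ and $|Q|=3\sqrt3/4$. Write $x^\perp$ for the rotation of $x$ by $\pi/2$. For small $\eta>0$ define six *marked points* $m_i,m_i'$ by

$$y_i:=a_i+\eta d_i,\quad y_i':=a_{i+1}-\eta d_i,\quad m_i:=(y_i,\delta y_i^\perp),\quad m_i':=(y_i',\delta y_i'^{\perp}).$$

All triples of marked points are rigid. The values of $c_v$ on $(m_1,m_2,m_3)$ and $(m_3',m_2',m_1')$ are $-2\delta|Q|+O(\eta)$ and $2\delta|Q|+O(\eta)$, respectively.

Let $p$ be a majorant whose values have diameter at most $D$. Adding a constant to $p$ does not change $c_p$, so

$$c_p(m_1,m_2,m_3)+c_p(m_3',m_2',m_1')=\sum_{i=1}^3\langle p_{m_i'}-p_{m_i},d_i\rangle+O(\eta D).$$

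By (m2), for either sign $\omega$, the left-hand side is at least $2\delta|Q|-O(\eta)$. We fix $\eta$ so small that every such majorant satisfies

$$\langle p_{m_i'}-p_{m_i},d_i/\sqrt3\rangle\ge\delta/4\quad\text{for some }i. \tag{15}$$

*Step 3: filling the rest of the range.* The operator $T_0(x):=\delta x^\perp+N_Q(x)$ is maximal monotone, and its graph contains the marked points. It has bounded domain, so it is onto. It maps the interior of $Q$ onto a set of area $\delta^2|Q|<2\delta^2$. It maps each open edge into a line, because $d_i^\perp$ is normal to that edge. The three translated cones $T_0(a_i)$ cover the rest of the plane, and their interiors are disjoint by monotonicity.

Take a square grid of mesh $2r$. Keep the closed cells contained in $(-1,1)^2\cap\operatorname{int}T_0(a_i)$ for some $i$. For small $r$, their total area is at least $4-2\delta^2$.

Choose $N\in\mathcal M$ with $\alpha(N)\ge4(\Lambda-\delta^2)$. To a kept cell with center $b$, lying in $T_0(a_i)$, associate the *block*

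$$\{(a_i+sb+s^2x,\ b+rv)\mid(x,v)\in N\},$$

where $s>0$ will be small. The value of $\alpha$ on a block is at least $\Lambda-\delta^2$ times the area of its cell. Let $M$ be the union of the blocks and the marked points.

Let $m$ range over one block, located at $a_i$ and with center $b$. Let $m'$ range over another block, or be a marked point. Define a vector $e$, independent of $s$, as follows:

- $e=b-b'$, if the other block is also located at $a_i$ and has center $b'$;
- $e=a_i-a_j$, if the other block is located at $a_j\ne a_i$;
- $e=a_i-x_{m'}$, if $m'$ is marked.

In each case $x_m-x_{m'}$ is a positive multiple of $e+O(s)$. Also, $\langle v_m-v_{m'},e\rangle$ has a positive lower bound independent of $s$. In the first case, this holds because the values lie in compact subsets of two distinct open grid cells. In the other cases, it follows from the monotonicity of $T_0$, since $v_m$ lies in a compact subset of $\operatorname{int}T_0(a_i)$.

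Consequently $M\in\mathcal M$ for small $s$. By (m1), we can also take $s$ so small that every majorant of $M$ whose values have diameter at most $D$ satisfies

$$\langle p_m-p_{m'},e\rangle>0 \tag{16}$$

in all these finitely many cases.

*Step 4: counting area.* Take $p$ and $Z$ for this $M$ from Step 1. By (16), the closed convex hulls of the images of the blocks have disjoint interiors. Their total area is at least $(\Lambda-\delta^2)(4-2\delta^2)$.

Let $i$ be given by (15). Put $\tau:=d_i/\sqrt3$, and let $\nu$ be the outer unit normal to the edge $[a_i,a_{i+1}]$. The rectangle

$$\Pi:=\{p_{m_i}+\xi\tau+\zeta\nu\mid0<\xi<\delta/4,\ \ 1/10<\zeta<1/5\}$$

has area $\delta/40$, and it lies in $Z$ by Step 1. It meets none of the hulls, for the following reasons.

- On a block at $a_i$, (16) with $m'=m_i$ gives $\langle p_m-p_{m_i},\tau\rangle<0$.
- On a block at $a_{i+1}$, (16) with $m'=m_i'$, together with (15), gives $\langle p_m-p_{m_i},\tau\rangle>\delta/4$.
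- On a block at $a_{i+2}$, (16) gives $\langle p_m-p_{m_i},a_{i+2}-y_i\rangle>0$. But $a_{i+2}-y_i=-\frac32\nu+\beta\tau$ with $|\beta|\le1$, so this affine function is negative on $\Pi$.

It follows that

$$(\Lambda-\delta^2)(4-2\delta^2)+\delta/40\le|Z|\le4\Lambda+\delta^2 .$$

Hence $\delta/40\le(2\Lambda+5)\delta^2$, which is false for small $\delta$. $\square$

**Theorem 7.4** *There is a maximal monotone operator $T:\mathbb R^2\rightrightarrows\mathbb R^2$ with bounded range such that, for every convex $f:\mathbb R^2\to\mathbb R$:*

1. *$T+\partial f$ is not 3-cyclically monotone;*
2. *no choice of subgradients $p(x,v)\in\partial f(x)$ satisfies the inclusion of Theorem 6.3 for all pairs of points of $G(T)$ with $\varepsilon=f(x)-f(y)-\langle q,x-y\rangle$.*

*Proof.* Put $r_k:=2^{-k}/4$. By Lemma 7.3, there are $N_k\in\mathcal M$ with $r_k^2\,\alpha(N_k)\ge k$. Define

$$M_k:=\{(2^{-k}e_1+s_kx,\ 2^{-k}e_1+r_kv)\mid(x,v)\in N_k\},$$

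with $s_k>0$ so small that $|s_kx|\le2^{-k}/100$ on $N_k$. The monotonicity product of a point of $M_k$ and a point of $M_l$, with $l>k$, is at least $4^{-k}(\frac1{16}-\frac1{25})>0$. So $M:=\bigcup_kM_k$ is bounded and monotone. It has no bounded majorant, because $\alpha(M_k)\ge k$.

Let $T$ be the truncation, to a large ball, of a maximal monotone extension of $M$. Subgradients of a finite convex function are bounded on bounded sets. It is therefore enough to show that the failure of item 1 or item 2 produces a majorant of $M$ consisting of such subgradients.

Suppose that $T+\partial f$ is 3-cyclically monotone. Choose any $p^1_m\in\partial f(x_m)$, and let $p^2_m$ be the subgradients provided for $T$ by Theorem 6.3. Put $p:=p^1+2p^2$. Then (m1) follows from (14). The quantities $c_{p^1}$, $c_{p^2}$ and $c_{p^1}+c_v$ are nonnegative on all triples. So (m2) holds with $\omega=-1$, a contradiction.

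Suppose now that a choice $p$ as in item 2 exists. Write

$$V_m(z):=f(z)-f(x_m)-\langle p_m,z-x_m\rangle\ge0 .$$

The assumed inclusion reads

$$\langle v_{m_1}-v_{m_2},z-x_{m_2}\rangle\le V_{m_1}(x_{m_2})+V_{m_2}(z)\qquad\forall z. \tag{17}$$

Taking $z=x_{m_1}$ gives (m1). For any triple,

$$c_p(m_1,m_2,m_3)=V_{m_1}(x_{m_2})+V_{m_2}(x_{m_3})+V_{m_3}(x_{m_1})\ge0 .$$

For a rigid triple, $c_v(m_1,m_2,m_3)=\langle v_{m_1}-v_{m_2},x_{m_3}-x_{m_2}\rangle$. Thus (17) with $z=x_{m_3}$ gives (m2) with $\omega=1$, again a contradiction. $\square$

Item 2 says that this operator is not relatively Lipschitz, in the sense of [9], with respect to any finite convex function. By Theorem 6.3, it acquires that property once one of the two Bregman distances in the definition is symmetrized.
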